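# Survey Size Requirements for Subgroup Policy Effects with Treated-Unit Microdata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subgroup effects of a policy can be identified by combining an aggregate effect with repeated cross-sections from the treated jurisdiction. This article determines how large the cross-sections must be when relative parallel trends holds within $d$ unstructured covariate categories. I assume two subgroups, bounded outcomes, strict overlap, and a difference between subgroup effects that is the same in every category. With $n$ respondents in each of two waves, the minimax mean squared error of the standardized effects is of order $\min\{1,\,1/n+d^3/n^4\}$. Uniform consistency therefore requires $n\gg d^{3/4}$, against $n\gg d^{1/2}$ for a panel. Exact aggregate data for every category lower the requirement for ranking the subgroups to $n\gg d^{2/3}$, but determining whether a subgroup benefited still requires $n\gg d^{3/4}$. I also give matching upper and lower bounds under general linear trend restrictions and, under parallel trends, for any number of pretreatment waves and any bound on the change in subgroup shares.

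## 1. Introduction

A survey commissioned to evaluate a reform can record many characteristics for a modest number of people. The Massachusetts Health Reform Survey samples analyzed by Bonander (2026), for example, contain fewer than 3,000 adults per wave. Bonander shows that such repeated cross-sections, together with one population-average effect, identify standardized subgroup effects if untreated trends are parallel across subgroups given covariates. The trend may depend on the covariates in any way, respondents need not be followed over time, and the population's composition may change. Finer conditioning can make the trend assumption more credible, but it leaves fewer comparable respondents.

Earlier work suggests that the cost is limited when effects are homogeneous. Estimation of a common effect from sparse strata is a classical problem (Neyman and Scott, 1948; Greenland and Robins, 1985). The closest result is due to Zeng et al. (2024). For a single cross-section with $d\lesssim n^2$ categories and a constant effect, they establish the minimax mean squared error $1/n+d/n^2$. Their upper bound also covers a two-period panel after differencing. For repeated cross-sections from a fixed population, Sant'Anna and Xu (2025, Proposition 2) show that allowing for compositional change has no asymptotic efficiency cost when effects are homogeneous. In related work, Lee and Weidner (2021) bound treatment effects using small sets of observations with equal covariates, and Escanciano and Terschuur (2026) study how the cost of second-order bias correction grows with the number of covariate cells.

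In this paper, I show that repeated cross-sections carry a polynomial cost when categories are numerous. Even if the difference between two subgroup effects is constant across categories, consistent estimation from two waves requires $n\gg d^{3/4}$. This is one case of a general result. Under a linear trend restriction, bounded outcomes, and strict overlap, the threshold is $d^{1-1/k}$, where $k$ is the number of subgroup-wave cells in the shortest contrasts that suffice for identification. The lower bound applies to every estimator.

The aggregate data in a comparative case study help with only one of the two questions that motivate it. Suppose that the size, mean outcome, and average effect of every category are known exactly. Learning which subgroup gained more then requires only $n\gg d^{2/3}$, while learning whether a given subgroup gained still requires $n\gg d^{3/4}$. I also determine, up to constants, the joint value of additional pretreatment waves and stable subgroup shares.

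The proofs use Poisson sampling and moment matching, as in Jiao et al. (2015), Wu and Yang (2016), and Zeng et al. (2024). Categories with four observations also govern the conditional independence tests of Canonne et al. (2018). Contrasts that eliminate fixed effects are likewise familiar (e.g., Bonhomme, 2012; Halkiewicz, 2026). The contributions here are the rates and the populations that establish them.

Section 2 states the bounds, Section 3 gives estimators that attain them, Section 4 illustrates the magnitudes, and Section 5 discusses their scope.

## 2. Setup and minimax bounds

A policy reaches everyone in one jurisdiction in period $1$. Surveys are conducted there in period $1$ and in the $T$ pretreatment periods $1-T,\dots,0$. The waves are independent, and each contains $n$ independent draws from that period's population. A respondent reports a category $X\in\{1,\dots,d\}$, a subgroup $Z\in\{0,1\}$, and an outcome $Y\in[0,1]$. Write $p_t(x)=P_t(X=x)$ and $e_t(x)=P_t(Z=1\mid X=x)$. The *gap* in a category and wave is the mean outcome of subgroup 1 minus that of subgroup 0.

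### 2.1 A two-group illustration

Take $T=1$, equally large categories, and a binary outcome. In every category, let the mean outcome be $1/2$ in both periods, and let the covariance of $Y$ and $Z$ be $-1/128$ before treatment and $1/128$ afterward. The gap equals this covariance divided by $e_t(1-e_t)$. If a category has shares $e_t=1/2+j_t/16$, its gap therefore increases by

$$
\theta=\frac{2}{64-j_0^2}+\frac{2}{64-j_1^2}.
$$

Under relative parallel trends, $\theta$ is the difference between the two subgroup effects.

Consider two populations. In the first, $(j_0,j_1)=(\pm5,\pm5)$, so $\theta=4/39$ in every category. In the second, half the categories have $(\pm1,\pm7)$ and half have $(\pm7,\pm1)$, so $\theta=52/315$ in every category. All sign combinations are equally frequent. Suppose that every category has an average effect of 6.5 percentage points. Subgroup 0 then has a standardized effect of $1.4$ points in the first population and $-1.8$ points in the second.

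The populations have the same category sizes, mean outcomes, and average effects. Moreover, any three respondents from a randomly chosen category have the same joint distribution in both. This is because each respondent's probabilities are affine in $j_t$, and the moments of $(j_0,j_1)$ agree through order three. Telling the populations apart requires categories with four respondents. When $n\le d$, their expected number is of order $n^4/d^3$.

### 2.2 Bounds for within-jurisdiction comparisons

I now formalize the model, using Bonander's notation where possible. Let $\mu_t^a(z,x)$ be the conditional mean potential outcome under policy state $a$. The observed mean $\mu_t(z,x)$ equals $\mu_t^0(z,x)$ for $t\le0$ and $\mu_1^1(z,x)$ for $t=1$. The conditional effect is $\tau(z,x)=\mu_1^1(z,x)-\mu_1^0(z,x)$. Its period-1 average is $\bar\tau$ in the population and $\bar\tau_x$ in category $x$. The standardized effect is $\tau^S(z)=\sum_xp_1(x)\tau(z,x)$.

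**Assumption 1** (Strict overlap). For a fixed $\kappa\in(0,1/4]$ and all $t$ and $x$, $p_t(x)\ge\kappa p_1(x)$ and $\kappa\le e_t(x)\le1-\kappa$.

**Assumption 2** (Conditional relative parallel trends). For every transition, $\mu_t^0(z,x)-\mu_{t-1}^0(z,x)=m_t(x)$ for an unrestricted function $m_t$.

**Assumption 3** (Separable effects). $\tau(z,x)=b(x)+\theta z$ for an unrestricted function $b$ and a scalar $\theta$.

Assumption 3 covers the additive specification in Bonander's Section 3.1, where $b$ is constant, and the form of the effects in that paper's second simulation. It implies

$$
\tau^S(z)=\bar\tau+(z-\pi)\theta,\qquad \pi=P_1(Z=1). \tag{1}
$$

For a given class of populations and given aggregate information, define the minimax risk

$$
R=\inf_{\widehat\tau}\ \sup\ \max_z\ \mathbb E\{\widehat\tau(z)-\tau^S(z)\}^2 .
$$

The supremum is over the class, and the infimum is over all estimators, including randomized ones. The symbol $\asymp$ denotes equality up to positive constant factors.

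To cover other trend assumptions, collect the observed means of category $x$ in a vector $\mu(x)$ with one entry for each *cell* $(z,t)$. A *linear trend restriction* is a pair of subspaces $\mathcal V\subset\mathcal M$, with the constant vectors in $\mathcal V$, such that

$$
\mu(x)\in\mathcal M,\qquad \mu(x)-\mu(x')\in\mathcal V\qquad\text{for all }x,x'. \tag{2}
$$

The parameter $\theta$ is a nonzero linear functional on $\mathcal M$ that vanishes on $\mathcal V$. Call a vector $\omega$ a *contrast* if it is orthogonal to $\mathcal V$, so that $\omega^{\mathsf T}\mu(x)$ does not depend on $x$. The *order* of $\theta$ is the least $k$ such that $\theta$ agrees on $\mathcal M$ with a sum of contrasts, each having at most $k$ nonzero entries.

**Table 1.** Orders of three trend restrictions

| Model | $T$ | Elements of $\mathcal V$ | Order |
|---|---|---|---|
| Assumptions 2 and 3 | $\ge1$ | $a_t+gz$ | $4$ |
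| Assumptions 2 and 3, with $b$ and $m_1-m_0$ constant | $2$ | $a+gz+mt$ | $3$ |
| Assumption 3, with each category's untreated gap a polynomial in $t$ of degree at most $r$ | $\ge r+1$ | $a_t+z\sum_{i=0}^r g_it^i$ | $2r+4$ |

*Notes:* In each row, $\mathcal M$ is spanned by $\mathcal V$, $1\{t=1\}$, and $z1\{t=1\}$, and $\theta$ is the coefficient on the last vector.

**Proposition 2.1** (Minimax risk under a linear trend restriction). *Fix $T$, $\kappa$, a linear trend restriction, and a parameter $\theta$ of order $k$. Over populations satisfying Assumption 1 and (2), and uniformly in $n,d\ge1$,*

$$
\inf_{\widehat\theta}\ \sup\ \mathbb E(\widehat\theta-\theta)^2\ \asymp\ \min\left\{1,\ \frac1n+\frac{d^{k-1}}{n^k}\right\}. \tag{3}
$$

*The models in Table 1 have the orders shown. In each of them, $R$ also has order (3) when $\bar\tau$ is known.*

*Proof.* In Appendix A.

Proposition 2.1 assigns a survey size to each identifying assumption. Conditional relative parallel trends requires $n\gg d^{3/4}$. The second row of Table 1 adds Bonander's stability of relative covariate trends (Assumption 9 there) and takes effects to depend on the subgroup alone. This lowers the threshold to $d^{2/3}$. The third row applies Bonander's extrapolations of differential subgroup trends within categories. Carrying the last differential change forward ($r=1$) raises the threshold to $d^{5/6}$, and extrapolating it linearly ($r=2$) raises it to $d^{7/8}$.

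### 2.3 Using category-level aggregates

Bonander's Proposition 2.4 uses a separate comparative-case analysis for each category. Such analyses supply the effects $\bar\tau_x$, and they use the treated jurisdiction's aggregate outcomes as inputs. I say that the *aggregate tables* are known if the analyst knows $\bar\tau_x$, $p_t(x)$, and $\bar\mu_t(x)=\mathbb E_t[Y\mid X=x]$ exactly for all $x$ and $t$. The tables are not broken down by subgroup.

**Proposition 2.2** (Minimax risk with aggregate tables). *Let $T=1$ and suppose that the aggregate tables are known. Under Assumptions 1–3 and the restriction $|\theta|\le\Theta$, where $0<\Theta\le1$,*

$$
R\ \asymp\ \min\left\{\Theta^2,\ \frac1n+\frac{d^2}{n^3}+\Theta^2\frac{d^3}{n^4}\right\}. \tag{4}
$$

*The constants depend only on $\kappa$.*

*Proof.* In Appendix A.

With $\Theta=1$, the risk has the same order as without the tables. The tables nevertheless change the nature of the error. They allow sets of three respondents to estimate $\theta$ up to an unknown positive factor, while sets of four are needed to estimate that factor. The factor is irrelevant to the sign of $\theta$, but it matters when $\theta$ is weighed against $\bar\tau$ in (1).

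To state the consequence, say that the sign of a parameter is *learnable at margin $\delta$* if some rule recovers it with error probability tending to zero, uniformly over populations in which its absolute value is at least $\delta$.

**Proposition 2.3** (Ranking subgroups and signing their effects). *Let $T=1$, impose Assumptions 1–3, and let $n\to\infty$ with $d=d_n$. Suppose that $\bar\tau$ and all $\bar\tau_x$ are known. At every sufficiently small fixed margin $\delta>0$:*

*(a) The sign of $\tau^S(1)-\tau^S(0)$ is learnable if and only if $n/d^{3/4}\to\infty$. If the aggregate tables are known, it is learnable if and only if $n/d^{2/3}\to\infty$.*

*(b) For either $z$, the sign of $\tau^S(z)$ is learnable if and only if $n/d^{3/4}\to\infty$, whether or not the tables are known.*

*Proof.* In Appendix A.

For identification, the aggregate effect is all that separates subgroup differences from subgroup levels. Proposition 2.3 shows that estimation separates them further. When $d^{2/3}\ll n\lesssim d^{3/4}$, an analyst with exact tables can tell which subgroup gained more, but no procedure can reliably tell whether a specified subgroup gained.

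### 2.4 Using pretreatment waves and stable shares

The constants in Proposition 2.1 depend on $T$, and its model lets subgroup shares change freely within the overlap limits. The next result tracks both features.

**Assumption 4** (Bounded change in shares). For a known $\eta\in[0,1]$, $|e_t(x)-e_1(x)|\le\eta$ for all $t$ and $x$.

Assumption 4 is vacuous at $\eta=1$. At $\eta=0$ it fixes the shares within categories but still lets category sizes change.

**Proposition 2.4** (Minimax risk with several pretreatment waves). *Under Assumptions 1–4, with $\bar\tau$ known,*

$$
R\ \asymp\ \min\left\{1,\ \frac1n+\frac{d}{Tn^2}+\min\left(\eta^2,\ \frac d{n^2}+\frac{d^3}{Tn^4}\right)\right\}. \tag{5}
$$

*The constants depend only on $\kappa$. The result also holds if $b$ is restricted to be constant or, alternatively, if all $\bar\tau_x$ are known.*

*Proof.* In Appendix A.

With stable shares, two cross-sections attain the panel rate $1/n+d/n^2$. The cost of repeated cross-sections thus comes from changing subgroup shares. With unrestricted shares, consistency requires

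$$
n\gg\max\{d^{1/2},\ d^{3/4}T^{-1/4}\},
$$

so recovering the panel threshold takes on the order of $d$ pretreatment waves. For intermediate $\eta$, the optimal order is attained by either ignoring the change in shares or eliminating it completely. No partial correction has a better worst-case order.

## 3. Estimation

Each estimator of $\theta$ below is substituted into (1), together with the post-treatment sample share $\widehat\pi$. An empty average is set to zero.

*Matched sets.* For a contrast $\omega$, form as many disjoint sets of respondents as possible, each containing one respondent from every cell in the support of $\omega$, all from the same category. Do not use outcomes in forming the sets. Average $\sum_j\omega_jY_j$ over the sets. Adding these estimates over the contrasts that make up $\theta$ attains (3).

Under Assumptions 2 and 3 with arbitrary $T$, a matched set consists of two post-treatment respondents from different subgroups and two such respondents from any one pretreatment wave. The average difference-in-differences has mean squared error of order at most $1/n+d/n^2+d^3/(Tn^4)$. Least squares with category-by-wave and category-by-subgroup effects satisfies the same bound, because its weights have the smallest Euclidean norm among linear unbiased estimators.

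*Paired sums.* Using only $X$, form as many disjoint pairs as possible, each containing a post-treatment respondent and a pretreatment respondent from the same category. Retain the pairs whose members belong to different subgroups, and average

$$
2(Z_{\rm post}-Z_{\rm pre})(Y_{\rm post}+Y_{\rm pre}-1). \tag{6}
$$

The mean squared error is of order at most $\eta^2+1/n+d/(Tn^2)$. Choosing between paired sums and matched sets according to their bounds attains (5).

*Estimation with aggregate tables.* Let $T=1$ and $\ell=\min\{1,\kappa n/(4d)\}$. Independently in each wave, retain the first $N_t\sim\mathrm{Poisson}(n/2)$ respondents, and return zero if either $N_t$ exceeds $n$. Create $\lfloor\kappa np_1(x)/(2\ell)\rfloor$ blocks for category $x$. Assign each retained wave-$t$ respondent in that category to at most one block, choosing each block with probability $2\ell/\{np_t(x)\}$. These probabilities sum to at most one by Assumption 1.

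Within a block and wave, let $N_{zt}$ be the subgroup counts and compute

$$
\widehat c_t=\frac1\ell\sum_iZ_i\{Y_i-\bar\mu_t(x)\},\qquad
\widehat v_t=\frac{N_{0t}N_{1t}}{\ell^2}.
$$

Let $\widehat A$ and $\widehat B$ be the averages over blocks of $\widehat c_1\widehat v_0-\widehat c_0\widehat v_1$ and $\widehat v_0\widehat v_1$, respectively. The estimator

$$
\widehat\theta=\widehat A\big/\max\{\widehat B,\kappa^2/4\}, \tag{7}
$$

truncated to $[-\Theta,\Theta]$, attains (4). The sign of $\widehat A$ ranks the subgroups at the threshold in Proposition 2.3.

## 4. Numerical illustration

Table 2 gives expected numbers of usable comparisons for two waves of 2,900 respondents, approximately the size of the Massachusetts samples.

**Table 2.** Expected numbers of comparisons

| Categories $d$ | Matched sets of four | Retained pairs |
|---|---|---|
| 2,900 | 70 | 691 |
| 10,000 | 3.3 | 323 |
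| 33,000 | 0.11 | 117 |

*Notes:* Categories and subgroups are equally large. The entries are the Poisson approximations $d\sum_{i\ge1}P\{\mathrm{Poisson}(n/(2d))\ge i\}^4$ and $(d/2)\sum_{i\ge1}P\{\mathrm{Poisson}(n/d)\ge i\}^2$.

Bonander's application adjusts for age and sex. These give at most 94 categories, where the bounds above are of order $1/n$. Crossing them with the state's 351 municipalities would give about 33,000. If those categories were equally large, a typical survey would contain no complete difference-in-differences comparison, although it would contain more than a hundred pairs usable under stable shares.

## 5. Discussion

The results show how far the estimation of standardized subgroup effects can be improved without restricting how trends vary across categories. Under separable effects and strict overlap, two cross-sections support consistent estimation exactly when $d=o(n^{4/3})$. Exact aggregate data do not extend this range, although they extend the range for ranking subgroups to $d=o(n^{3/2})$. Stable subgroup shares extend the range for estimation to $d=o(n^2)$.

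The lower bounds remain valid when effects are unrestricted, although I do not claim that they are sharp there. The upper bounds require separable effects, independent sampling, and exact aggregates, and the constants have not been optimized. Smoothness or sparsity across categories can give faster rates. Below the thresholds derived here, a claim of uniform consistency must rely on some such additional restriction.

## Appendix A. Proofs

*Technical conventions.* Positive constants $c$ and $C$ may change between occurrences. They depend only on $\kappa$ and, for Proposition 2.1, on $T$, the restriction, and the functional. By (1), an upper bound for $\theta$ gives one for $R$ up to a constant factor and an added $C\theta^2/n$. Since $\theta=\tau^S(1)-\tau^S(0)$, a lower bound for $\theta$ also gives one for $R$. The upper bounds are trivial at $n=1$.

Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The metric $H$ bounds total variation. Its square is jointly convex, subadditive over products, and satisfies

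$$
\frac12\sum\frac{(P-Q)^2}{P+Q}\ \le\ H^2(P,Q)\ \le\ \min\left\{\sum|P-Q|,\ \sum\frac{(P-Q)^2}{Q}\right\}. \tag{8}
$$

The lower bounds use binary outcomes, observed means in $[1/4,3/4]$, and $|\theta|\le1/4$. To complete each population, put $\mu_1^0=\mu_1-\tau$, where

$$
\tau(z,x)=\theta(z-\pi)\qquad\text{or}\qquad\tau(z,x)=\theta\{z-e_1(x)\}. \tag{9}
$$

The first choice has constant $b$ and $\bar\tau=0$. The second, used when category effects are known, has $\bar\tau_x=0$ for all $x$. Both keep the counterfactual means in $[0,1]$ and remove the term $\theta z$ from the post-treatment means, so the relevant trend assumption holds.

**Lemma A.1** (Number of matched sets). *Let $W$ be the largest number of disjoint qualifying sets of $s$ independent respondents, where qualification depends only on a set's members. Then $\mathbb E[1/(1+W)]\le(4s+2)/\mathbb EW$.*

*Proof.* Resampling one respondent lowers $W$ by at most one, and only if that respondent belongs to a fixed optimal collection. The Efron–Stein inequality states that $\operatorname{Var}W\le\sum_i\mathbb E(W-W^{(i)})_+^2$, where $W^{(i)}$ is the value after resampling respondent $i$ (Boucheron et al., 2013, Chapter 3). Hence $\operatorname{Var}W\le s\,\mathbb EW$, and $P(W\le\mathbb EW/2)\le4s/\mathbb EW$. Outside that event, $1/(1+W)\le2/\mathbb EW$. ∎

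A *category prior* draws parameters independently and identically across categories. For each wave, they consist of a weight $L_t\in[1,4]$ and a distribution of $(Z,Y)$, and $p_t$ is proportional to the weights. Put $\lambda=32n/d$. Let $Q$ be the marginal law of one category's counts when wave $t$ contributes a $\mathrm{Poisson}(\lambda L_t)$ number of respondents. Given the parameters, the counts of the types $(z,t,y)$ are independent Poisson variables. Write their mean vector as $\lambda\xi$.

**Lemma A.2** (Reduction to one category). *Consider two category priors with the same known aggregates, constant parameter values $\theta'$ and $\theta''$, and laws $Q'$ and $Q''$. Suppose that $T\le n^2$ or that all pretreatment waves share one distribution.*

*(i) If $dH^2(Q',Q'')\le1/16$, every estimator has worst-case mean squared error at least $(\theta'-\theta'')^2/12$.*

*(ii) If $n,d\to\infty$ and $dH^2(Q',Q'')$ stays bounded, no test between the priors has both error probabilities tending to zero.*

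*Proof.* Given the parameters, each Poisson wave is a random sample from its population, with expected size at least $32n$. Selecting $n$ respondents at random reproduces the survey unless fewer than $n$ are available. This has probability at most $e^{-4n}$ by the Chernoff bound. Identically distributed pretreatment waves can be pooled before selection. In either case the total failure probability is at most $(n^2+1)e^{-4n}<0.04$.

In (i), the two survey laws are therefore within $1/4+0.08<1/3$ in total variation. Every test has average error at least $1/3$, and rounding an estimator to the nearer parameter value gives the claim. In (ii), the two error probabilities in the Poisson experiment sum to at least $\frac12(1-H^2/2)^{2d}$. This stays away from zero, while the failure probability vanishes. ∎

**Lemma A.3** (Moment matching). *Let $\lambda\le1$ and $\xi\in[1/16,4]^J$ under two priors. Suppose that the two expectations of each monomial $\xi^\nu$ agree when $|\nu|<k$ and differ by at most $\rho C_0^{|\nu|}$ for all $\nu$. Then $H^2(Q',Q'')\le C\rho^2\lambda^k$, where $C$ depends only on $J$ and $C_0$.*

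*Proof.* The count vector $\nu$ has probability $(\lambda^{|\nu|}/\nu!)\,\mathbb E[\xi^\nu e^{-\lambda\sum_j\xi_j}]$. Expanding the exponential and cancelling terms of degree below $k$ gives

$$
|Q'(\nu)-Q''(\nu)|\le\rho\,e^{JC_0}C_0^{|\nu|}\lambda^{\max(k,|\nu|)}/\nu!.
$$

Also $Q''(\nu)\ge e^{-4J}(\lambda/16)^{|\nu|}/\nu!$. Since $2\max(k,|\nu|)-|\nu|\ge k$, inequality (8) bounds $H^2$ by $C\rho^2\lambda^k\sum_\nu(16C_0^2)^{|\nu|}/\nu!$. The sum is finite. ∎

**Proof of Proposition 2.1.**

*Upper bound.* Consider a contrast supported on $s\le k$ cells, and let $W$ be its number of matched sets. Given all categories and subgroups, the sets provide independent, bounded, unbiased estimates. The mean squared error is thus at most $C\,\mathbb E[1/(1+W)]$.

Write $\lambda_x=np_1(x)$. Split each wave in half, and count subgroup 0 only in the first half and subgroup 1 only in the second. For a fixed $x$, the resulting cell counts are independent and have means at least $\kappa^2\lambda_x/3$. If $N$ is a sum of independent Bernoulli variables with mean $u$, then $\mathbb EN^2\le u+u^2$, and the Paley–Zygmund inequality gives

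$$
P(N>u/2)\ge\min(1,u)/8. \tag{10}
$$

With probability at least $c\min(1,\lambda_x)^s$, category $x$ therefore supplies at least $c\max(1,\lambda_x)$ sets. Its expected contribution is at least $c\lambda_x\min(1,\lambda_x)^{s-1}$. Categories with $p_1(x)\ge1/(2d)$ have total mass at least $1/2$, so $\mathbb EW\ge cn\min(1,n/d)^{k-1}$. Apply Lemma A.1 and sum over the finitely many contrasts.

*Lower bound.* By the definition of order, $\theta$ is not in the span of the functionals on $\mathcal M$ given by contrasts with fewer than $k$ nonzero entries. Hence some $D\in\mathcal M$ has $\theta(D)=1$ and is orthogonal to all such contrasts. Compare the populations with uniform $(X,Z)$ and means $\frac12\mathbf 1$ and $\frac12\mathbf 1+\varepsilon D$. Their squared Hellinger distance over the whole sample is at most $Cn\varepsilon^2$, which gives the lower bound $c/n$. It remains to treat $d\ge32n$ and $n^2\ge T$.

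For every set $I$ of fewer than $k$ cells, there is $u_I\in\mathcal V$ that agrees with $D$ on $I$. Indeed, the restriction of $D$ to $I$ is orthogonal to every vector that is orthogonal to the restriction of $\mathcal V$ to $I$.

Define a baseline prior, with expectation $\mathbb E_0$, as follows. Cell weights $L=(L_{zt})$ are uniform on a product grid in $[1/2,1]^{2(T+1)}$ with $k$ values per coordinate. Independently, $v$ is uniform on a grid in $\mathcal V$ with $k$ values per coordinate in some basis, chosen so that all entries of $v$ lie in $[0.4,0.6]$. Set $L_t=L_{0t}+L_{1t}$ and $e_t=L_{1t}/L_t$. Assumption 1 then holds for every realization.

Let $\mathcal P$ be the span of the functions $L^\nu q(v)$, where $|\nu|<k$ and $q$ is a polynomial on $\mathcal V$ of degree below $k$. No nonzero member of $\mathcal P$ vanishes on the grid, so $\mathbb E_0$ defines an inner product on $\mathcal P$. There is consequently a unique $f_\varepsilon\in\mathcal P$ with

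$$
\mathbb E_0[f_\varepsilon L^\nu q(v)]=\mathbb E_0[L^\nu]\ \mathbb E_0[q(v-\varepsilon u_{\operatorname{supp}\nu})] \tag{11}
$$

for all such $\nu$ and $q$. It depends polynomially on $\varepsilon$ and satisfies $f_0=1$ and $\mathbb E_0f_\varepsilon=1$. For $|\varepsilon|\le c$, it is therefore a probability density with $|f_\varepsilon-1|\le C|\varepsilon|$.

Under prior $\varepsilon$, draw $(L,v)$ with density $f_\varepsilon$ and set $\mu=v+\varepsilon D$. Then (2) holds with $\theta=\varepsilon$. The entries of $\xi$ are $L_j\mu_j$ and $L_j(1-\mu_j)$, where $j$ ranges over cells. A monomial in $\xi$ of degree below $k$ thus has the form $L^\nu q(\mu)$, where $\deg q\le|\nu|<k$ and $q$ depends only on the cells in $I=\operatorname{supp}\nu$. By (11), its expectation is

$$
\mathbb E_0[L^\nu]\ \mathbb E_0[q(v+\varepsilon(D-u_I))]=\mathbb E_0[L^\nu q(v)],
$$

which does not depend on $\varepsilon$. A moment of any degree $i$ changes by at most $|\varepsilon|C^i$. Lemma A.3 gives $H^2(Q_\varepsilon,Q_0)\le C\varepsilon^2\lambda^k$. Taking $\varepsilon^2=c\min\{1,1/(d\lambda^k)\}$ in Lemma A.2 proves (3).

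*Table 1.* In the third row, a contrast has opposite entries for the two subgroups in each wave, and its subgroup-1 entries annihilate polynomials of degree at most $r$. A nonzero contrast therefore involves at least $r+2$ waves. The $(r+1)$th difference of the gap over the last $r+2$ waves equals $\theta$, so the order is $2r+4$. The first row is the case $r=0$.

In the second row, $\mathcal V$ contains the constants and separates every two cells, so a nonzero contrast has at least three nonzero entries. Each subgroup's second difference over time is a contrast with three entries, and the two differ by $\theta$. The order is therefore three. The statements about $R$ follow from the first choice in (9). ∎

**Proof of Proposition 2.2.**

*Upper bound.* By Chebyshev's inequality, $P(N_t>n)\le2/n$. At an added cost of $C/n$, we may therefore treat the samples as Poisson. Blocks and waves are then independent, with $\mathrm{Poisson}(\ell)$ respondents in each. The number of blocks is

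$$
K\ge\kappa n/(2\ell)-d\ge\kappa n/(4\ell).
$$

In a block from category $x$, $\mathbb E\widehat v_t=v_t:=e_t(x)\{1-e_t(x)\}\ge\kappa/2$, and $\mathbb E\widehat c_t$ equals $v_t$ times the wave-$t$ gap. Hence $\mathbb E\widehat A=\theta\,\mathbb E\widehat B$ and $\mathbb E\widehat B\ge\kappa^2/4$. Moreover, $\mathbb E\widehat c_t^{\,2}\le2/\ell$ and $\mathbb E\widehat v_t^{\,2}\le4/\ell^2$, so

$$
\operatorname{Var}\widehat A\le\frac{C}{K\ell^3}\le C\left(\frac1n+\frac{d^2}{n^3}\right),\qquad
\operatorname{Var}\widehat B\le\frac{C}{K\ell^4}\le C\left(\frac1n+\frac{d^3}{n^4}\right). \tag{12}
$$

The error of (7) is at most $4\kappa^{-2}\{|\widehat A-\mathbb E\widehat A|+|\theta||\widehat B-\mathbb E\widehat B|\}$. Together with truncation, this gives the upper bound.

*Lower bound.* First compare populations with uniform $(X,Z)$, pretreatment means $1/2$, and post-treatment means $1/2\pm\varepsilon(z-1/2)$. Their tables agree, giving the bound $c\min(\Theta^2,1/n)$. We may now assume $d\ge32n$.

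Write $\tilde z=2z-1$ and $\tilde y=2y-1$. Let all weights equal one, and give $(Z,Y)$ in wave $t$ the probabilities

$$
(1+\alpha_t\tilde z+\beta_t\tilde z\tilde y)/4.
$$

The category mean is $1/2$, and the gap is $\beta_t/(1-\alpha_t^2)$. In each category, draw independent uniform signs $U,S_0,S_1$. For $|s|\le1/16$, set

$$
\alpha_0=S_0\sqrt{1/8-Us},\qquad \alpha_1=S_1\sqrt{1/8+Us}.
$$

For $|\beta_t|\le1/4$, Assumption 1 and the required bounds on means and on $\xi$ hold. With the second choice in (9), the tables are the same for all realizations. The vector $\xi$ is affine in $(\alpha_0,\alpha_1,\beta_0,\beta_1)$, and every moment containing an odd power of either $\alpha_t$ vanishes.

*First family.* Let $\beta_0=\beta_1=U/4$. For either value of $U$, the change in the gap is

$$
\theta=\frac{32s}{49-64s^2}.
$$

Moments through degree two do not depend on $s$, because $\mathbb E\alpha_t^2=1/8$. A moment of degree $i$ has derivative in $s$ bounded by $C^i$. By Lemma A.3, the priors at $s$ and $-s$ satisfy $H^2\le Cs^2\lambda^3$. Taking $s^2=c\min(\Theta^2,d^2/n^3)$ in Lemma A.2 gives the bound $c\min(\Theta^2,d^2/n^3)$.

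*Second family.* Let $\beta_1=-\beta_0=\Theta/16$. For either value of $U$,

$$
\theta=\theta(s)=\frac{7\Theta}{49-64s^2},\qquad\text{so that}\qquad\theta(s)-\theta(0)\ge\Theta s^2/6.
$$

The $\beta_t$ are now constant, so moments through degree three do not depend on $s$. A moment of degree $i$ is even in $s$ and has second derivative bounded by $C^i$. By Lemma A.3, the priors at $s$ and $0$ satisfy $H^2\le Cs^4\lambda^4$. Taking $s^4=c\min(1,d^3/n^4)$ gives the bound $c\Theta^2\min(1,d^3/n^4)$. The three lower bounds together imply (4). ∎

**Proof of Proposition 2.3.** If $n/d^{3/4}\to\infty$, Proposition 2.1 and Markov's inequality make all the signs learnable. With tables, $\mathbb E\widehat A$ has the sign of $\theta$ and magnitude at least $\delta\kappa^2/4$. By (12), $n/d^{2/3}\to\infty$ then suffices for ranking.

For necessity, let $k=3$ for ranking with tables and $k=4$ otherwise. If the stated condition fails, pass to a subsequence on which $n^k/d^{k-1}$ is bounded. Along it, $d\to\infty$, $\lambda\to0$, and $d\lambda^k$ is bounded. Lemma A.2(ii) therefore applies to the preceding priors with their perturbations held fixed.

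For (a) without tables, use the priors at $\varepsilon$ and $-\varepsilon$ from Proposition 2.1, with the second choice in (9). For (a) with tables, use the first family at $s=\pm1/16$. In both cases, $\theta$ takes fixed values of opposite sign.

For (b), use the second family with $\Theta=1$ at $s=0$ and $s=1/16$. Add $\{\theta(0)+\theta(1/16)\}/4$ to the second choice in (9). The counterfactual means stay in $[0,1]$, and the tables still agree. Since $\pi\to1/2$ in probability, (1) shows that $\tau^S(0)$ converges to $\pm\{\theta(1/16)-\theta(0)\}/4$, with opposite signs under the two priors. A rule that learned its sign at a smaller margin would distinguish the priors. For $\tau^S(1)$, subtract the same constant instead. ∎

**Proof of Proposition 2.4.**

*Upper bound for matched sets.* If $\lambda_x\ge1$, the argument for Proposition 2.1 gives at least $c\lambda_x$ sets from category $x$ in expectation. If $\lambda_x<1$, each wave independently contains both subgroups from that category with probability at least $c\lambda_x^2$. The category then supplies a set with probability at least $c\lambda_x^2\min(1,T\lambda_x^2)$. Summing as before gives $\mathbb EW\ge cn\min(1,n/d,Tn^3/d^3)$. Lemma A.1 yields the bound stated in Section 3.

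*Upper bound for paired sums.* Applying (10) to the post-treatment count and the pooled pretreatment count shows that the number $W$ of pairs satisfies $\mathbb EW\ge cn\min(1,Tn/d)$.

Fix a pair from waves $1$ and $t$, and suppress $x$. Its subgroups are $(1,0)$ with probability $q_+=e_1(1-e_t)$ and $(0,1)$ with probability $q_-=e_t(1-e_1)$. Here $q_++q_-\ge\kappa$ and $|q_+-q_-|\le\eta$. Put $u_+=\mu_1(1)+\mu_t(0)-1$ and $u_-=\mu_1(0)+\mu_t(1)-1$, so that $u_+-u_-=\theta$. Conditional on retention, (6) has mean

$$
\frac{2(q_+u_+-q_-u_-)}{q_++q_-}=\theta+\frac{q_+-q_-}{q_++q_-}(u_++u_-).
$$

The bias is at most $2\eta/\kappa$. Given the categories, pairs are independent, and the number $W'$ retained satisfies $\mathbb E[1/(1+W')]\le1/\{\kappa(1+W)\}$. Lemma A.1 again gives the bound in Section 3. The smaller of the two bounds is at most a constant times (5).

*Lower bounds.* The bound $c/n$ follows from the first comparison in the proof of Proposition 2.2, which changes only the post-treatment wave. It suffices to establish three more bounds, of orders

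$$
\min\{1,d/(Tn^2)\},\qquad\min\{\eta^2,d/n^2\},\qquad\min\{\eta^2,d^3/(Tn^4)\}. \tag{13}
$$

For $|\alpha|,|\beta|\le1/4$, let $\mathsf K(\alpha,\beta)$ be the law with probabilities $(1+\alpha\tilde z-\beta\tilde y)/4$. Its subgroup share is $(1+\alpha)/2$, and its gap is $\alpha\beta/(1-\alpha^2)$. If $S$ is a uniform sign, one draw from $\mathsf K(S\alpha,S\beta)$ is marginally uniform.

*First bound.* Use unit weights and one sign $S$ per category. Let every pretreatment wave have law $\mathsf K(S/4,0)$, and let the post-treatment wave have law $\mathsf K(S/4,S\varepsilon)$. Shares are stable and $\theta=4\varepsilon/15$.

Compare this prior with $\varepsilon=0$, conditioning on the category's post-treatment count $N$ and pooled pretreatment count $N'$. The laws agree if $N=0$ or $N+N'=1$. Otherwise, convexity and subadditivity bound their squared Hellinger distance by $CN\varepsilon^2$. Thus

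$$
H^2\le C\varepsilon^2\,\mathbb E[N(N+N'-1)]=C\varepsilon^2(T+1)\lambda^2,
$$

and Lemma A.2 gives the first bound in (13).

*Second bound.* Use $\mathsf K(0,0)$ before treatment and $\mathsf K(S\varepsilon,S/4)$ afterward, with $0\le\varepsilon\le\eta/4$. Assumption 4 holds and $\theta\ge\varepsilon/4$. The laws at $\varepsilon$ and $0$ agree when $N\le1$, so the same argument gives $H^2\le C\varepsilon^2\lambda^2$. This proves the second bound.

*Third bound.* We may assume $32n\le d\le n^2$ and $T\le d^2/n^2$, since otherwise the bounds already proved suffice. In particular, $T\le n^2$.

The gap of $\mathsf K(S\alpha,S/4)$ is $\gamma(\alpha)=\alpha/\{4(1-\alpha^2)\}$, an odd function with derivative at least $1/4$. For $0<\varepsilon\le\eta/84$, define $\vartheta$ and $\alpha_*\in[20\varepsilon,21\varepsilon]$ by

$$
\vartheta=\frac{\gamma(21\varepsilon)-\gamma(20\varepsilon)}2\ge\frac\varepsilon8,\qquad
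\gamma(\alpha_*)=\frac{\gamma(21\varepsilon)+\gamma(20\varepsilon)}2.
$$

Define priors indexed by $\sigma=\pm1$. Each category draws independent uniform signs $U$ and $S_t$ for all $t$. A pretreatment wave has weight one and law $\mathsf K(S_tU\alpha_*,S_t/4)$. The post-treatment wave has weight $L$ and law $\mathsf K(S_1\alpha,S_1/4)$, where:

- If $U=\sigma$, then $\alpha=21\sigma\varepsilon$, and $L$ equals $1,2,4$ with probabilities $16/63,\ 39/63,\ 8/63$.
- If $U=-\sigma$, then $\alpha=-20\sigma\varepsilon$, and $L$ equals $1$ or $3$ with equal probability.

In both cases the post-treatment gap is $U\gamma(\alpha_*)+\sigma\vartheta$, so $\theta=\sigma\vartheta$. Assumptions 1–4 hold. The first three moments of $L$ are $(2,\,100/21,\,40/3)$ in the first case and $(2,\,5,\,14)$ in the second. Therefore

$$
\mathbb E[L\mid U]=2,\qquad\mathbb E[L^2\alpha]=\mathbb E[L^3\alpha]=0. \tag{14}
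$$

Let $F_U$ and $G_{\sigma,U}$ be the laws of a category's pretreatment and post-treatment data given $U$. Write $F_\pm=\bar F\pm F'$ and $G_{\sigma,\pm}=\bar G_\sigma\pm G'_\sigma$. Conditional independence gives $Q_\sigma=\bar F\otimes\bar G_\sigma+F'\otimes G'_\sigma$. By (8),

$$
H^2(Q_\sigma,\bar F\otimes\bar G_\sigma)\le\left(\sum\frac{F'^2}{\bar F}\right)\left(\sum\frac{G_\sigma'^2}{\bar G_\sigma}\right)\le H^2(F_+,F_-)\,H^2(G_{\sigma,+},G_{\sigma,-}).
$$

The first factor is at most $CT\varepsilon^2\lambda^2$, by applying the argument for the second bound to each wave. For the second factor, both laws have no respondent with probability $1-2\lambda+O(\lambda^2)$ and one uniformly distributed respondent with probability $2\lambda+O(\lambda^2)$. By (8), that factor is at most $C\lambda^2$.

It remains to compare $\bar G_+$ and $\bar G_-$, whose priors differ by replacing $\alpha$ with $-\alpha$. A post-treatment moment of $\xi$ of degree $j\le3$ is a linear combination of terms $\mathbb E[L^j\alpha^iS_1^{i+l}]$ with $i+l\le j$. Terms with even $i$ do not depend on $\sigma$, and terms with odd $i+l$ vanish. The remaining terms have $i=l=1$ and $j\in\{2,3\}$, and they vanish by (14). Moments of any degree $j$ differ by at most $\varepsilon C^j$. Lemma A.3 gives $H^2(\bar G_+,\bar G_-)\le C\varepsilon^2\lambda^4$.

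The triangle inequality now yields $H^2(Q_+,Q_-)\le CT\varepsilon^2\lambda^4$. Taking $\varepsilon^2=c\min\{\eta^2,d^3/(Tn^4)\}$ in Lemma A.2 proves the third bound. The two choices in (9) give the final sentence of the proposition. ∎
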